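# Multiplier Rules for Globally Efficient Solutions of Vector Equilibrium Problems with Separately Scaled Objective and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector equilibrium problems with finitely many cone constraints that satisfy Slater's condition. Generalized and near subconvexlikeness allow the objective and the constraints to be multiplied by one common positive factor. We give each of them its own factor, the vector of factors ranging over a multiplicative semigroup that contains the common factors. For any nontrivial ordering cone with a strictly positive functional, we determine exactly the semigroups for which globally efficient solutions are always characterized by linear Lagrange multipliers. The criterion involves only the objective and two constraints at a time. In particular, with a single cone constraint the two factors may be independent. The resulting multiplier rule covers problems whose closed image cone is not convex. We apply it to vector variational inequalities and vector optimization.

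## 1. Introduction

In what follows, $X,Y,Z_1,\dots,Z_m$ are real Hausdorff topological vector spaces, $D\subset X$ is nonempty, and cones contain the origin. The space $Y$ is ordered by a pointed convex cone $C\ne\{0\}$, whose interior may be empty. Each $Z_i$ carries a convex cone $K_i\neq Z_i$ with $\operatorname{int}K_i\ne\emptyset$. Put $Z=\prod_i Z_i$ and $K=\prod_i K_i$. We are given $g=(g_1,\dots,g_m):D\to Z$ and $F:D\times D\to Y$ with $F(x,x)=0$ on $D$. The feasible set is

$$A=\{x\in D: g(x)\in-K\}.$$

The vector equilibrium problem with constraints asks for $x\in A$ such that

$$F(x,y)\notin -H\setminus\{0\},\quad\forall y\in A, \tag{VEPC}$$

where $H$ is a convex cone that depends on the solution concept.

Gong [1] obtained multiplier rules for (VEPC) with cone-convex data. Qiu [2, Theorem 3.1] characterized a globally efficient solution $\bar x$ under Slater's condition and $\operatorname{int}C\neq\emptyset$, assuming that $h=(F(\bar x,\cdot),g)$ is generalized subconvexlike in the sense of Yang [3]. Long et al. [4] treated Henig efficient and superefficient solutions under the near subconvexlikeness of Yang et al. [5]. All these hypotheses make the closed cone generated by $h(D)+C\times K$ convex, and the multipliers come from separation.

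Conditions equivalent to the conclusion of an alternative theorem, or to strong duality, were found by Flores-Bazán et al. [6], Flores-Bazán and Mastroeni [7], and Ruiz Galán [8]. In general they involve convex combinations of arbitrarily many image points, and they leave open which conditions on *pairs* of points suffice. García-Castaño and Melguizo-Padial [9] dispense with convexity, but their multipliers are convex processes instead of linear functionals. Separate positive factors for the objective and the constraints appear in Zeng [10], where each mapping also has its own comparison point. Conditions imposed on each mapping alone cannot by themselves give the multiplier rule. Indeed, every real function is convexlike, while the problem of minimizing $-y$ subject to $y^3\le0$ has a Slater point and no multiplier.

We keep one comparison point and let the factors differ. Thus an average of two values of $h$ is required to dominate, approximately, a vector

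$$\bigl(\rho_0F(\bar x,y),\rho_1g_1(y),\dots,\rho_mg_m(y)\bigr),$$

where $\rho$ belongs to a prescribed semigroup $\Gamma$. First, we prove the multiplier rule under Slater's condition for every semigroup that passes a test on triples of indices (Theorem 3.1). For $m=1$, the setting of [2], every semigroup passes. Second, when $C$ has a strictly positive functional, we show that the rule fails for every other semigroup (Theorem 3.2). A Kuhn-Tucker condition follows, and Section 4 contains applications.

## 2. Preliminaries and Definitions

The dual cone of a cone $P$ is denoted by $P^*$, and

$$C^{+i}=\{\varphi\in Y^*:\langle\varphi,c\rangle>0,\ \forall c\in C\setminus\{0\}\}.$$

We write $\operatorname{cone}_+M=\{tv:t>0,\ v\in M\}$. For a finite set $J$, products, quotients and inequalities in $\mathbb R^J$ are coordinatewise. A vector $w$ is *negative*, written $w<0$, if all its coordinates are negative. The Euclidean norm is $|\cdot|$, and $\mathbf 1=(1,\dots,1)$. For $G\subset J$, $w_G$ is the restriction of $w$ to $G$ and $\mathbf 1_G$ is the indicator vector of $G$.

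Let $W=W_0\times\dots\times W_m$ be a product of topological vector spaces, and let $P=P_0\times\dots\times P_m$ be a product of convex cones. We recall two notions for a mapping $h:D\to W$.

(1) $h$ is *generalized $P$-subconvexlike* [3] if there is $\theta\in\operatorname{int}P$ such that, for all $y_1,y_2\in D$, $\lambda\in(0,1)$ and $\varepsilon>0$, some $y_3\in D$ and some number $\rho>0$ satisfy

$$\varepsilon\theta+\lambda h(y_1)+(1-\lambda)h(y_2)-\rho h(y_3)\in P. \tag{2.1}$$

(2) $h$ is *nearly $P$-subconvexlike* [5] if $\operatorname{cl}(\operatorname{cone}_+h(D)+P)$ is convex.

**Definition 2.1.** A *scaling semigroup* is a set $\Gamma\subset(0,\infty)^{m+1}$ that is closed under multiplication and contains $t\mathbf 1$ for all $t>0$. It acts on $W$ by $\rho w=(\rho_0w_0,\dots,\rho_mw_m)$. A nonempty set $M\subset W$ is *$\Gamma$-subconvex* with respect to $P$ if

$$\lambda u+(1-\lambda)v\in N:=\operatorname{cl}(\Gamma M+P),\quad\forall u,v\in M,\ \lambda\in(0,1). \tag{2.2}$$

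A mapping $h:D\to W$ is *$\Gamma$-subconvexlike* if $h(D)$ is $\Gamma$-subconvex. In $\mathbb R^J$ the cone is always $\mathbb R^J_+$, and in $Y\times Z$ it is $C\times K$ unless stated otherwise.

*Remark 2.2.* (i) If $\theta\in\operatorname{int}P$, then $\Gamma$-subconvexlikeness is (2.1) with a vector $\rho\in\Gamma$ in place of the number $\rho$. For $\Gamma=\{t\mathbf 1:t>0\}$ it is near subconvexlikeness. Hence, for every $\Gamma$,

$$\text{generalized subconvexlike}\Longrightarrow\text{nearly subconvexlike}\Longrightarrow\Gamma\text{-subconvexlike}. \tag{2.3}$$

(ii) We have $\Gamma N\subset N$ and $N+P\subset N$. If an open set $O$ with $O-P\subset O$ meets $N$, then it meets $\Gamma M$. In particular, $N$ meets $-\operatorname{int}P$ only if $M$ does.

(iii) Property (2.2) is preserved by continuous linear maps that commute with the action of $\Gamma$ and send the cone into the cone.

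For a nonempty $J\subset\{0,\dots,m\}$ put

$$S_J^\circ=\{(1/\rho_i)_{i\in J}:\rho\in\Gamma\},\qquad S_J=\operatorname{cl}S_J^\circ\subset\mathbb R^J_+ .$$

Both sets are stable under products and positive multiples. A nonempty $G\subset J$ is a *top set* of $J$ if $\mathbf 1_G\in S_J$. The set $J$ itself is always a top set.

**Definition 2.3.** We say that $\Gamma$ *splits* a set $J$ of three indices if, for some ordering of these indices, $S_J$ contains

$$(0,1,0),\quad(0,0,1),\quad\text{and at least one of }(1,0,0),\ (1,1,0). \tag{2.4}$$

We call $\Gamma$ *admissible* if it splits no triple containing the index $0$. We call $\Gamma$ *separating* if for all $i\neq j$ some $\rho\in\Gamma$ has $\rho_i\ne\rho_j$.

**Lemma 2.4.** *Let $G$ be a top set of $J$.*

(i) *If $s\in S_J$ and $s_G\neq0$, then the indices at which $s_G$ is largest form a top set of $J$. In particular, nonempty intersections of top sets are top sets.*

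(ii) *If $J'\subset J$ meets $G$, then $G\cap J'$ is a top set of $J'$.*

(iii) *If $\Gamma$ is separating, and $\{i,j\}$ and $\{k\}$ are top sets of a triple $\{i,j,k\}$, then $\Gamma$ splits this triple.*

*Proof.* For (i), the powers of $s\mathbf 1_G/\max_Gs$ converge to the required indicator vector. For (ii), restriction maps $S_J$ into $S_{J'}$. For (iii), choose $s$ with $s_i\ne s_j$, say $s_i<s_j$. Then $\{j\}$ is a top set by (i). □

Let $J$ be partitioned into nonempty sets $L$ and $B$. For $s\in S_J^\circ$ put $\vartheta(s)=s_B/\max_Ls$. Let $\Theta\subset\mathbb R^B_+$ be the closure of the set of finite products of the vectors $\vartheta(s)$. It is a closed semigroup containing $\mathbf 1$.

**Lemma 2.5.** *Assume that $\Gamma$ is admissible and separating, that $0\in J$, and that $J$ has at least three elements. Then $J$ has a partition into nonempty sets $L,B$ such that*

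$$\sigma\in\Theta,\ \sigma\le\mathbf 1\ \Longrightarrow\ \sigma=\mathbf 1. \tag{2.5}$$

*Proof.* Let $G_i$ be the smallest top set of $J$ containing $i$. Note that $k\in G_i$ implies $G_k\subset G_i$. Put

$$L_0=\{k\in J\setminus\{0\}:s_k\le s_0\text{ for all }s\in S_J^\circ\}.$$

*Case 1: $L_0\ne\emptyset$.* Take $L=L_0$, so that $0\in B$. Let $\sigma\le\mathbf 1$ be the limit of finite products $\sigma^n$ of vectors $\vartheta(s)$. Normalize each $s$ by $s_0=1$ and assign it to one index $k\in L$ at which $s_L$ is largest. Multiplying together the vectors assigned to the same index, we obtain

$$\sigma^n=\prod_{k\in L}\frac{s^{n,k}_B}{s^{n,k}_k},\qquad s^{n,k}\in S_J^\circ,\quad s_k^{n,k}\le s^{n,k}_0=1 .$$

Since $\prod_k1/s^{n,k}_k\to\sigma_0\le1$, we have $\sigma_0=1$ and $s^{n,k}_k\to1$ for every $k\in L$.

Suppose that $\sigma_j<1$ for some $j\in B\setminus\{0\}$. Then, for some $k\in L$, a subsequence of $s^{n,k}_j$ has a limit smaller than $1$. By Lemma 2.4(i), $\{0,k\}$ is a top set of $\{0,k,j\}$. As $j\notin L_0$, some $s$ satisfies $s_j>s_0\ge s_k$, so $\{j\}$ is also a top set of this triple. Lemma 2.4(iii) now contradicts admissibility.

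*Case 2: $G_i=J$ for some $i$.* Take $L=\{i\}$. Then $\vartheta$ is multiplicative, so every $\sigma\in\Theta$, extended by the value $1$ at $i$, belongs to $S_J$. If $\sigma\le\mathbf 1$, the indices at which this extension equals $1$ form a top set containing $i$. This set must be $J$, so $\sigma=\mathbf 1$.

*Case 3: $L_0=\emptyset$ and $G_i\ne J$ for all $i$.* Among the indices $j\notin G_0$, choose one for which $G_j$ has the most elements. We claim that $G_j=J\setminus\{0\}$.

Suppose that $k\notin G_j$ and $k\ne0$. Then $j\notin G_k$, since otherwise $G_j\subsetneq G_k$ and $k\notin G_0$, contrary to the choice of $j$. Consider the top sets of $T=\{0,j,k\}$.

- The set $G_k\cap T$ is $\{k\}$ or $\{0,k\}$. Some $s$ has $s_k>s_0$, so in both cases $\{k\}$ is a top set.
- The set $G_j\cap T$ is $\{j\}$ or $\{0,j\}$. Lemma 2.4(iii) excludes the latter, so $\{j\}$ is a top set.
- The set $G_0\cap T$ is $\{0\}$ or $\{0,k\}$.

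Thus $\Gamma$ splits $T$, which is impossible. Since $G_j\neq J$, the claim follows.

Take $L=\{0,j\}$, let $l\in B$, and consider $T=\{0,j,l\}$. The set $G_j\cap T=\{j,l\}$ is a top set of $T$, so $\{0\}$ is not, by Lemma 2.4(iii). Hence $G_0\cap T=\{0,l\}$ is a top set, and therefore $\{j\}$ is not. Applying Lemma 2.4(i) to $\{0,l\}$ and $\{j,l\}$ gives $s_l\ge\max\{s_0,s_j\}$ for all $s\in S_J^\circ$. Consequently every $\sigma\in\Theta$ satisfies $\sigma\ge\mathbf 1$. □

The next lemma takes the place of convex separation. Its last step uses a nearest point to produce a normal to a nonconvex set, a device familiar from Bony's invariance theorem [11].

**Lemma 2.6.** *Assume that* (i) *$J$ has a partition into nonempty sets $L,B$ satisfying* (2.5); (ii) *$M\subset\mathbb R^J$ is $\Gamma$-subconvex and contains no negative vector;* (iii) *for every $i\in J$, some $u^i\in M$ is negative at all indices other than $i$. Then there is $\ell\in\mathbb R^J_+\setminus\{0\}$ with $\langle\ell,v\rangle\ge0$ for all $v\in M$.*

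*Proof.* Put $\widehat M=\operatorname{cl}(\operatorname{cone}_+M+\mathbb R^J_+)$, and let $N$ be as in (2.2). Then $\widehat M+\widehat M\subset N$, and $N$ contains no negative vector. If $w\in\widehat M$, $w\le0$ and $w_i<0$, then $tw+u^i\in N$ would be negative for large $t$. Therefore

$$\widehat M\cap(-\mathbb R^J_+)=\{0\}. \tag{2.6}$$

*Step 1: a compact section.* Define

$$\nu(w)=\Bigl(\sum_{k\in L}\max\{w_k,0\}^2\Bigr)^{1/2},\qquad \pi(w)=-\frac{w_B}{\nu(w)}.$$

The map $\pi$ is continuously differentiable on the open set $\{\nu>0\}$. Let

$$E=\{\pi(w):w\in\widehat M,\ w_B\le0,\ \nu(w)>0\}.$$

Replacing $w_L$ by its positive part and normalizing, we see that $E$ is the image under $\pi$ of

$$\{w\in\widehat M:w_B\le0,\ w_L\ge0,\ |w_L|=1\}.$$

This set is closed. It is also bounded, since otherwise a limit of normalized elements would violate (2.6). So $E$ is compact. Moreover, $0\le p'\le p\in E$ implies $p'\in E$.

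Let $\Theta_0$ be the closed set of those $\sigma\in\Theta$ that have a zero coordinate. Put

$$R=\{p\in(0,\infty)^B:\sigma p\in E\text{ for some }\sigma\in\Theta\},$$

and define $R_0\subset R$ in the same way with $\Theta_0$. Since $E$ is compact, both sets are relatively closed in $(0,\infty)^B$. Both are stable under passing to smaller positive vectors. We claim that

$$w\in N,\quad w_B<0,\quad\nu(w)>0\ \Longrightarrow\ \pi(w)\in R. \tag{2.7}$$

By relative closedness, it suffices to consider $w\in\Gamma M+\mathbb R^J_+$. Then $sw\in\widehat M$ for some $s\in S_J^\circ$, and $0<\nu(sw)\le\nu(w)\max_Ls$. Hence $\vartheta(s)\pi(w)\le\pi(sw)\in E$, which proves (2.7).

Fix $k\in L$ and put $u=u^k$. Then $u_B<0$, and $\nu(u)>0$ by (2.6), so $R\neq\emptyset$. If $w$ is as in the definition of $E$, then (2.7) gives $\pi(w+tu)\in R$ for small $t>0$. Thus

$$E\subset\operatorname{cl}R. \tag{2.8}$$

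*Step 2: $R\ne R_0$.* Suppose that $R=R_0$. Starting from any $q^1\in R$ and using (2.8), we can choose $\sigma^n\in\Theta_0$ and $q^{n+1}\in R$ successively so that

$$\sigma^nq^n\in E,\qquad \exp(-2^{-n})\,\sigma^nq^n\le q^{n+1}\le\sigma^nq^n+\mathbf 1.$$

The sequence $(q^n)$ is bounded, so it converges to some $q^\infty$ along an infinite set $I$ of integers. For $n<r$ we have

$$\sigma^n\sigma^{n+1}\cdots\sigma^{r-1}\le\exp(2^{1-n})\,q^r/q^n,$$

and the left side lies in $\Theta_0$. Letting $r\to\infty$ in $I$ and taking a cluster point, we obtain $\tau^n\in\Theta_0$ with

$$\tau^n\le\exp(2^{1-n})\,q^\infty/q^n.$$

As $n\to\infty$ in $I$, each coordinate of the right side is either identically $0$ or tends to $1$. A cluster point of these $\tau^n$ is therefore an element $\tau\le\mathbf 1$ of $\Theta_0$. This contradicts (2.5).

*Step 3: the multiplier.* Take $p\in R\setminus R_0$. By (2.5), every $\sigma\in\Theta$ has a coordinate that is at least $1$. Hence $tp\notin R$ for large $t$. Let $t_0\geq1$ be the largest $t$ with $tp\in R$. Then $t_0p\notin R_0$, so some closed ball with center $t_0p$ and radius $2\delta>0$ lies in $(0,\infty)^B\setminus R_0$.

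Choose $q\notin R$ with $|q-t_0p|<\delta$. The intersection of $R$ with the ball is compact, and points outside the ball are at distance greater than $\delta$ from $q$. So $R$ has a point $p^*$ nearest to $q$, and $p^*\notin R_0$. It follows that $\sigma p^*=\pi(w^*)$ for some $\sigma\in\Theta$ with $\sigma>0$ and some $w^*\in\widehat M$ with $w_B^*<0$ and $\nu(w^*)>0$.

Let $v\in\widehat M$. For small $t>0$, (2.7) gives $\pi(w^*+tv)\in R$. Since $\Theta$ is a semigroup, also $\pi(w^*+tv)/\sigma\in R$. The function

$$\Phi(w)=|\pi(w)/\sigma-q|^2$$

therefore satisfies $\Phi(w^*+tv)\ge\Phi(w^*)$. Thus $\ell=\nabla\Phi(w^*)$ is nonnegative on $\widehat M$, which contains both $M$ and $\mathbb R^J_+$. Finally,

$$\ell_j=-\frac{2(p_j^*-q_j)}{\sigma_j\,\nu(w^*)},\quad j\in B,$$

and $p^*\ne q$, so $\ell\ne0$. □

We can now prove a theorem of the alternative. The reduction of each block to one real inequality follows the idea of surrogate constraints (see [12]). The planar case is of a known type (compare [6]).

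**Lemma 2.7.** *Assume that* (i) *$P_i\ne W_i$ and $\operatorname{int}P_i\neq\emptyset$ for $0\le i\le m$;* (ii) *$\Gamma$ is admissible and $M\subset W$ is $\Gamma$-subconvex with respect to $P$;* (iii) *some $u\in M$ has $u_i\in-\operatorname{int}P_i$ for all $i\ge1$. If $M\cap(-\operatorname{int}P)=\emptyset$, then some $\ell\in P^*\setminus\{0\}$ is nonnegative on $M$.*

*Proof.* Combine into one block all spaces $W_i$ whose factors $\rho_i$ agree throughout $\Gamma$, and give the index $0$ to the block containing $W_0$. The assumptions are preserved, so we may suppose that $\Gamma$ is separating. Possibly only one block remains.

Fix an index $i$, and put

$$M'=\{v\in M:v_j\in-\operatorname{int}P_j\text{ for all }j\ne i\},\qquad Q=\operatorname{cone}_+\{v_i:v\in M'\}+\operatorname{int}P_i.$$

The set $Q$ is open, is stable under positive multiples, and does not contain $0$. To see that it is stable under sums, let $q=tv_i+t'v'_i+p$ with $v,v'\in M'$, $t,t'>0$ and $p\in\operatorname{int}P_i$. The open set

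$$O=\{w:w_i\in q-\operatorname{int}P_i,\ \ w_j\in-\operatorname{int}P_j\text{ for }j\ne i\}$$

contains $tv+t'v'\in N$. By Remark 2.2(ii), it contains $\rho v''$ for some $\rho\in\Gamma$ and $v''\in M$. Then $v''\in M'$ and $q\in\rho_iv_i''+\operatorname{int}P_i\subset Q$.

If $M'\ne\emptyset$, separating the open convex set $Q$ from $0$ gives $\mu_i\in P_i^*\setminus\{0\}$ with $\langle\mu_i,v_i\rangle\ge0$ on $M'$. If $M'=\emptyset$, take any $\mu_i\in P_i^*\setminus\{0\}$, which exists by (i). Replace $(W_i,P_i)$ by $(\mathbb R,\mathbb R_+)$, and replace the $i$th component $v_i$ of each $v\in M$ by $\langle\mu_i,v_i\rangle$. The new set satisfies (ii) and (iii), and by the choice of $\mu_i$ it misses the new $-\operatorname{int}P$. A functional with the required properties for the new set pulls back to one for $M$. Doing this for each index in turn, we may suppose that $W=\mathbb R^{m+1}$ and $P=\mathbb R^{m+1}_+$.

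Choose a minimal nonempty set $J$ of indices such that the projection $M_J$ of $M$ onto $\mathbb R^J$ contains no negative vector. By (iii), $0\in J$. The set $M_J$ is $\Gamma$-subconvex, and it suffices to find $\ell$ for $M_J$.

If $J=\{0\}$, take $\ell=1$.

Let $J$ have two elements, and suppose that the convex hull of a finite subset of $M_J$ contains a negative vector. Move this vector in the direction $-\mathbf 1$ as far as the hull permits. We reach a negative vector on a segment with endpoints in $M_J$, contrary to (2.2) and Remark 2.2(ii). So $\operatorname{conv}M_J$ misses the open negative quadrant, and separation gives $\ell$.

If $J$ has at least three elements, apply Lemmas 2.5 and 2.6. Assumption (iii) of Lemma 2.6 holds by the minimality of $J$. □

**Definition 2.8** (see [1, 2]). A point $\bar x\in A$ is a *globally efficient solution* of (VEPC) if it satisfies (VEPC) for some pointed convex cone $H$ with $C\setminus\{0\}\subset\operatorname{int}H$.

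*Remark 2.9.* Such a cone $H$ has $\operatorname{int}H\ne\emptyset$ and $0\notin\operatorname{int}H$. Nonzero elements of $H^*$ are positive on $\operatorname{int}H$, so $\emptyset\ne H^*\setminus\{0\}\subset C^{+i}$. Thus globally efficient solutions can exist only if $C^{+i}\ne\emptyset$. Conversely, if $\varphi\in C^{+i}$ and $\langle\varphi,F(\bar x,y)\rangle\ge0$ for all $y\in A$, then $\bar x\in A$ is globally efficient, with $H=\{\varphi>0\}\cup\{0\}$.

## 3. Optimality Conditions

**Theorem 3.1.** *Assume that* (i) *$\bar x\in A$ and $g(x_0)\in-\operatorname{int}K$ for some $x_0\in D$;* (ii) *$h=(F(\bar x,\cdot),g_1,\dots,g_m)$ is $\Gamma$-subconvexlike on $D$ for an admissible scaling semigroup $\Gamma$. Then $\bar x$ is a globally efficient solution of* (VEPC) *if and only if there are $\varphi\in C^{+i}$ and $\psi\in K^*$ with*

$$\langle\varphi,F(\bar x,\bar x)\rangle+\langle\psi,g(\bar x)\rangle=\min_{y\in D}\{\langle\varphi,F(\bar x,y)\rangle+\langle\psi,g(y)\rangle\}, \tag{3.1}$$

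$$\langle\psi,g(\bar x)\rangle=0. \tag{3.2}$$

*Proof.* Let $\bar x$ be globally efficient, with $H$ as in Definition 2.8, and put $P=H\times K$. Since $C\subset H$, the set $h(D)$ is $\Gamma$-subconvex with respect to $P$. It misses $-\operatorname{int}P$, because $h(y)\in-\operatorname{int}P$ would give $y\in A$ and $F(\bar x,y)\in-H\setminus\{0\}$. By Lemma 2.7, there is a nonzero pair $(\varphi,\psi)\in H^*\times K^*$ such that

$$\langle\varphi,F(\bar x,y)\rangle+\langle\psi,g(y)\rangle\ge0,\quad\forall y\in D. \tag{3.3}$$

If $\varphi=0$, then $\psi\neq0$ and $\langle\psi,g(x_0)\rangle<0$, contrary to (3.3). So $\varphi\in C^{+i}$ by Remark 2.9. At $y=\bar x$, (3.3) gives $\langle\psi,g(\bar x)\rangle\ge0$, and feasibility gives the opposite inequality. This proves (3.2), and (3.1) then follows from (3.3).

Conversely, (3.1) and (3.2) imply (3.3). Hence $\langle\varphi,F(\bar x,y)\rangle\ge-\langle\psi,g(y)\rangle\ge0$ for $y\in A$, and Remark 2.9 applies. □

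The next theorem shows that no other semigroup can be allowed.

**Theorem 3.2.** *Assume that $C^{+i}\ne\emptyset$ and that the scaling semigroup $\Gamma$ is not admissible. Then there are a closed set $D\subset X=\mathbb R^{m+1}$ containing $\bar x=0$ and linear maps $f:X\to Y$, $g:X\to Z$ such that, for $F(x,y)=f(y)-f(x)$:*

(a) *assumption* (i) *of Theorem 3.1 holds, and $h=(f,g)$ is $\Gamma$-subconvexlike on $D$;*

(b) *$\bar x$ is globally efficient, but no $\varphi\in C^{+i}$ and $\psi\in K^*$ satisfy* (3.1).

*Proof.* Let $J\ni0$ be a split triple, ordered as in (2.4). Write the elements of $\mathbb R^J$ as $(w_1,w_2,w_3)$ in this order. The index $0$ may occupy any of the three positions. Put

$$a=(-1,2,-2),\qquad b=(-1,-1,1),\qquad d_\delta=(1+2\delta,-1,-\delta),$$

$$M=\{0,a,b\}\cup\{d_\delta:0\le\delta\le1\},\qquad N=\operatorname{cl}(\Gamma M+\mathbb R^3_+).$$

Suppose that $\sigma w>tv$ for some $\sigma\in S_J$, $t>0$ and $v\in M$. The same strict inequality then holds with an element of $S_J^\circ$ in place of $\sigma$, so $w\in N$. We use this three times.

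- If $w_2>0$, take $\sigma=(0,1,0)$, $v=a$ and $t$ small.
- If $w_3>0$, take $\sigma=(0,0,1)$, $v=b$ and $t$ small.
- If $w_2<0<w_1+w_2$, take for $\sigma$ whichever of $(1,0,0)$ and $(1,1,0)$ lies in $S_J$, take $t\in(-w_2,w_1)$, and take $v=d_\delta$ with $\delta>0$ small.

Since $N$ is closed, it contains the complement of

$$U=\{w:w_2<0,\ w_3<0,\ w_1+w_2<0\}.$$

The linear forms $w_2+w_3$, $w_1+w_2$ and $w_1+w_2+2w_3$ are negative on $U$. The first is nonnegative at $0,a,b$. The second is nonnegative at $0$, $a$ and all $d_\delta$. The third is nonnegative at $0$, $b$ and all $d_\delta$. Thus no segment with endpoints in $M$ meets $U$, and $M$ is $\Gamma$-subconvex. So is

$$D=\{y\in\mathbb R^{m+1}:y_J\in M\},$$

because its other coordinates are unrestricted.

Choose $c\in C\setminus\{0\}$ and $e_i\in\operatorname{int}K_i$, and define $f(y)=y_0c$ and $g_i(y)=y_ie_i$. By Remark 2.2(iii), $h$ is $\Gamma$-subconvexlike. One of $d_1,a,b$ is negative at both indices of $J\setminus\{0\}$. Completing it with negative coordinates gives a Slater point. This proves (a).

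As $K_i\ne Z_i$, we have $-e_i\notin K_i$. So $y\in D$ is feasible exactly when $y_i\le0$ for all $i\ge1$. Every nonzero element of $M$ has a positive coordinate, and hence $y_0\ge0$ on $A$. By Remark 2.9, $\bar x=0$ is globally efficient.

If (3.1) held, the linear form $\langle\varphi,c\rangle y_0+\sum_i\langle\psi_i,e_i\rangle y_i$ would be nonnegative on $D$. Its coefficients are nonnegative and the first is positive. This is impossible, because

$$a+b+\tfrac32d_{1/10}=\bigl(-\tfrac15,-\tfrac12,-\tfrac{23}{20}\bigr)<0. \qquad\square$$

**Corollary 3.3.** *The following semigroups are admissible, so Theorem 3.1 applies to each of them.*

(a) *$\Gamma=(0,\infty)^2$, when $m=1$.*

(b) *$\Gamma=\{\rho>0:\rho_i\le\rho_0\text{ for }i\in I_-,\ \rho_i\ge\rho_0\text{ for }i\in I_+\}$, where $I_-$ and $I_+$ are complementary subsets of $\{1,\dots,m\}$.*

(c) *$\Gamma=\{(e^{\omega(a_0)},\dots,e^{\omega(a_m)}):\omega:\mathbb R\to\mathbb R\text{ concave}\}$, where $a_0,\dots,a_m$ are fixed real numbers.*

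*Moreover, a scaling semigroup that is a group is admissible if and only if the span $V$ of $\{\log\rho:\rho\in\Gamma\}$ has dimension at most two. In particular, $(0,\infty)^{m+1}$ is not admissible for $m\ge2$.*

*Proof.* In (a) there is no triple.

By (2.4), the factor of the last index of a split triple is sometimes larger and sometimes smaller than each of the other two factors. So every index of a split triple belongs to a pair whose factors have no fixed order. In (b), the index $0$ belongs to no such pair.

In (c), the indices of a split triple would have distinct numbers, say $a_p<a_q<a_r$. Concavity gives $\beta\in(0,1)$ with $s_q\le s_p^\beta s_r^{1-\beta}$ on $S_{\{p,q,r\}}$. Thus no proper top set of the triple contains $q$, contrary to (2.4).

Now let $\Gamma$ be a group. If $\dim V\le2$, then $V$ is spanned by $\mathbf 1$ and a vector $(a_0,\dots,a_m)$. So $\Gamma$ is contained in the semigroup (c) and is admissible. Let $\dim V\ge3$. The coordinate $0$ does not vanish on $V$, so $V$ projects onto $\mathbb R^J$ for some triple $J\ni0$. The projection of $\log\Gamma$ then contains a lattice of full rank, and so it meets every nonempty open set stable under positive multiples. Hence each index of $J$ is the unique largest coordinate of some $s\in S_J^\circ$. By Lemma 2.4(i), $\Gamma$ splits $J$. □

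For real constraints, part (b) yields a condition in which no factors appear.

**Corollary 3.4.** *Let $Z_i=\mathbb R$ and $K_i=\mathbb R_+$ for all $i$, let assumption* (i) *of Theorem 3.1 hold, and let $I_-,I_+$ be complementary subsets of $\{1,\dots,m\}$. Assume that for all $y_1,y_2\in D$ and $\lambda\in(0,1)$ there is $y_3\in D$ such that, with $r=\lambda g(y_1)+(1-\lambda)g(y_2)$:*

(1) *$\lambda F(\bar x,y_1)+(1-\lambda)F(\bar x,y_2)-F(\bar x,y_3)\in C$;*

(2) *for $i\in I_-$, $g_i(y_3)\le r_i$ if $r_i<0$, and nothing is required if $r_i\ge0$;*

(3) *for $i\in I_+$, $g_i(y_3)\le r_i$ if $r_i\ge0$, and $g_i(y_3)<0$ if $r_i<0$.*

*Then the conclusion of Theorem 3.1 holds.*

*Proof.* If $i\in I_-$ and $r_i\ge0$, let $\rho_i\downarrow0$. If $i\in I_+$ and $r_i<0$, choose $\rho_i\ge1$ with $\rho_ig_i(y_3)\le r_i$. Take all other factors, including $\rho_0$, equal to $1$. This verifies (2.2) for the semigroup of Corollary 3.3(b). □

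*Example 3.5.* Let $m=1$, $Y=\mathbb R$, $C=\mathbb R_+$, $D=Z=\mathbb R^2$, $K=\mathbb R_+^2$, $g(y)=y$ and $\bar x=0$. Let $F(x,y)=f(y)-f(x)$, where

$$f(y)=-(y_1+y_2)+\tfrac12\min\{|y_1+y_2|,\,|y_1-y_2|\}.$$

The function $f$ is continuous, positively homogeneous and decreasing in each variable. Therefore

$$\operatorname{cl}(\operatorname{cone}_+h(D)+\mathbb R^3_+)=\{(r,z):r\ge f(z)\}.$$

This cone is not convex, since $f(1,1)=-2$, $f(1,-1)=0$ and $f(1,0)=-\frac12$. So $h$ is not nearly subconvexlike. Enlarging $C$ does not help, as $H=C$ is the only choice in Definition 2.8.

On the other hand, every average $(r,z)$ of two values of $h$ satisfies $r\ge-(z_1+z_2)$. If $r<0$, then $f(z)<0$, so $r=\rho_0f(z)$ for some $\rho_0>0$. If $r\ge0$, then $(r,z)$ is the limit of $(\rho_0f(z)+r,z)$ as $\rho_0\downarrow0$. Hence $h$ is $(0,\infty)^2$-subconvexlike. Slater's condition holds, and Theorem 3.1 applies.

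*Remark 3.6.* By (2.3), Theorem 3.1 contains [2, Theorem 3.1] and its nearly subconvexlike version, and it does not need $\operatorname{int}C\ne\emptyset$. It goes further in three respects.

(1) Already for $m=1$, the common factor is replaced by two independent factors. By Example 3.5, this is strictly weaker than near subconvexlikeness.

(2) Each of several constraints may have its own factor, as in Corollary 3.3(b) and (c).

(3) By Theorem 3.2, the class of semigroups cannot be enlarged.

Slater's condition is retained throughout, and no classification is claimed for sets of factors that are not semigroups.

We turn to the Kuhn-Tucker condition.

**Theorem 3.7.** *Assume* (i) *and* (ii) *of Theorem 3.1. Let $\eta:D\to X$ satisfy $\bar x+t\eta(y)\in D$ for $y\in D$ and $t\in[0,1]$, and assume that the limits*

$$h'(\bar x;\eta(y))=\lim_{t\downarrow0}\frac{h(\bar x+t\eta(y))-h(\bar x)}{t}$$

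*exist. If $\bar x$ is globally efficient, then there are $\varphi\in C^{+i}$ and $\psi\in K^*$ with*

$$\langle(\varphi,\psi),h'(\bar x;\eta(y))\rangle\ge0\quad\forall y\in D,\qquad\langle\psi,g(\bar x)\rangle=0. \tag{3.4}$$

*The converse holds if, in addition, $h(y)-h(\bar x)-h'(\bar x;\eta(y))\in C\times K$ for all $y\in D$.*

*Proof.* Take $\varphi,\psi$ from Theorem 3.1. By (3.1), the pair $(\varphi,\psi)$ is nonnegative on each difference quotient above, and (3.4) follows in the limit. Conversely, the additional assumption and (3.4) give $\langle(\varphi,\psi),h(y)-h(\bar x)\rangle\ge0$ on $D$. Thus (3.1) and (3.2) hold. □

## 4. Application

Let $T$ map $D$ into the space of continuous linear maps from $X$ to $Y$. The choice $F(x,y)=\langle Tx,y-x\rangle$ turns (VEPC) into the vector variational inequality with constraints (VVIC). The choice $F(x,y)=f(y)-f(x)$, where $f:D\to Y$, gives the vector optimization problem (VOP). Their globally efficient solutions are those of the corresponding (VEPC).

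**Theorem 4.1.** *Assume that* (i) *$D$ is convex, and $Z_i=\mathbb R$, $K_i=\mathbb R_+$ for all $i$;* (ii) *$\bar x\in A$ and $g(x_0)<0$ for some $x_0\in D$;* (iii) *for all $i$, all $y_1,y_2\in D$ and all $\lambda\in(0,1)$, the inequality*

$$g_i(\lambda y_1+(1-\lambda)y_2)\le\lambda g_i(y_1)+(1-\lambda)g_i(y_2)$$

*holds whenever its right side is negative. Then $\bar x$ is a globally efficient solution of* (VVIC) *if and only if there are $\varphi\in C^{+i}$ and $\psi\in\mathbb R^m_+$ with*

$$\langle\varphi,\langle T\bar x,y-\bar x\rangle\rangle+\langle\psi,g(y)\rangle\ge0\quad\forall y\in D,\qquad\langle\psi,g(\bar x)\rangle=0.$$

*Proof.* Apply Corollary 3.4 with $I_+=\emptyset$ and $y_3=\lambda y_1+(1-\lambda)y_2$. □

**Theorem 4.2.** *Fix $Y,C,Z_i,K_i$ as in Section 1, with $C^{+i}\ne\emptyset$. For a scaling semigroup $\Gamma$, the following are equivalent.*

(a) *$\Gamma$ is admissible.*

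(b) *For all $X,D,f,g$ and $\bar x\in A$ such that $g(D)$ meets $-\operatorname{int}K$ and $(f-f(\bar x),g)$ is $\Gamma$-subconvexlike, $\bar x$ is a globally efficient solution of* (VOP) *exactly when there are $\varphi\in C^{+i}$ and $\psi\in K^*$ with*

$$\langle\varphi,f(\bar x)\rangle=\min_{y\in D}\{\langle\varphi,f(y)\rangle+\langle\psi,g(y)\rangle\},\qquad\langle\psi,g(\bar x)\rangle=0.$$

*Proof.* Theorem 3.1 shows that (a) implies (b). If (a) fails, Theorem 3.2 provides an instance of (VOP) that violates (b). □
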